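\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}

\title{How optimal is the social optimum? The value of real-time control in the common-lines problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The social optimum of the common-lines problem is the benchmark against which the price of anarchy of a bus stop is measured. It is computed from effective frequencies, and its strategies ignore the state of the stop. We ask how far it is from the best that can be done in the underlying queue, with Poisson passengers and Poisson buses of limited capacity. We first show that it equals the cost of the best boarding rule that does not look at the queue. We then prove that, for any number of lines, travel times, capacities and demand, it exceeds the cost of optimal real-time control by a factor of at most an explicit constant $\Gamma\approx1.4191$. This constant is best possible, already for two lines with any given bus capacity. We also obtain a formula for the optimal cost when all future arrivals are known, and prove that the social optimum is within a factor $2$ of it. This factor cannot be lowered below $\sqrt\pi$.
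\end{abstract}

{\small\textbf{\textit{Keywords---}} Common-lines problem; Social optimum; Bulk-service queue; Real-time control; Price of anarchy}

\section{Introduction}

When several bus lines connect the same two stops, a passenger must decide whether to board a slow bus or wait for a faster one. In the \textit{common-lines problem} of \cite{CR}, this decision is a \textit{strategy}: a set of acceptable lines, fixed in advance. Congestion is modelled in \cite{CC} by effective frequencies, which are derived from a bulk-service queue. Orlando, Degano and Lotito \cite{ODL} introduced the social optimum of this model, reduced it to a convex problem in the line flows, and used its cost $OSC$ to define the price of anarchy.

That optimum is taken over fixed strategies, and an operator can do more. Seeing the queue, the operator can send passengers to a slow line only when the stop is crowded. Knowing when the next buses will come, the operator can also tell whether a fast one is worth the wait. Information of the second kind has been studied without congestion in \cite{GNP}, and in admission control it can reduce the queue length by an unbounded factor (\cite{SSX}). It is therefore not clear that $OSC$ is comparable to the least achievable cost. If it were not, a price of anarchy close to $1$ would say little about the efficiency of the stop.

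Our objective is to measure this gap. Let $ASC$ be the least cost under \textit{adaptive} control, which observes the past and the present. Let $CSC$ be the least cost under \textit{clairvoyant} control, which also observes the future. We prove that every stop satisfies
\[
ASC\le OSC\le\Gamma\cdot ASC,\qquad CSC\le OSC\le2\cdot CSC,
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma=1+\sup_{s>0}\frac{2\sqrt{e^s-1-s}-s}{e^s-1}\approx1.4191 .
\end{equation}
The constant $\Gamma$ is sharp. Thus real-time control can save up to about $29.5\%$ of the optimal social cost and no more, and no forecast can save more than half.

Static and dynamic policies have been compared in other queueing models since the observable and unobservable queues of \cite{Naor,EH}. A static price with a cut-off earns half of the optimal dynamic objective in an $M/M/1$ queue, although without the cut-off it has no guarantee (\cite{BE}). In matching with abandonment, static policies earn half of the clairvoyant reward (\cite{KSSW,ANNS}). These results concern rewards and do not bound a ratio of costs. The gap in cost for a queue served by several Poisson streams is examined numerically in \cite{AAS}, with abandonment and a throughput constraint in place of waiting costs. The closest bound that we know comes from speed scaling: for a single server with quadratic power cost, a constant speed, switched off when idle, is within a factor $2$ of optimal dynamic control (\cite{WAT}). Our argument lowers this factor to $\Gamma$ for the $M/M/1$ queue, for every convex power cost. The main additional difficulty at a bus stop is that service comes in batches, and the central step of our proof shows that batches never make the worst case worse.

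Section \ref{sec:model} describes the queue and the three classes of policies. Section \ref{sec:char} characterises the static and clairvoyant optima and bounds the adaptive one. Section \ref{sec:value} proves the two main inequalities. Section \ref{sec:examples} gives two examples, the first of which establishes sharpness. The auxiliary results are proved in the appendices.

\section{The common-lines problem as a queue}\label{sec:model}

An origin is connected to a destination by lines $i=1,\dots,n$, with in-vehicle times $t_i\ge0$. Passengers arrive according to a Poisson process $A(t)$ of rate $x$. Buses of line $i$ arrive according to a Poisson process of rate $\mu_i>0$, and the number of free places on each is a copy of a random variable $K_i\in\{1,\dots,M\}$. All these elements are independent. We write $B_i(t)$ for the number of places brought by line $i$ up to time $t$, and we assume that $0<x<\sum_i\bar v_i$, where $\bar v_i=\mu_i\E K_i$.

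For $\alpha\ge0$ we always write $\rho=\alpha/(1+\alpha)$, and we set
\[
\omega_k(\alpha)=\rho+\dots+\rho^k=\alpha(1-\rho^k),\qquad w_i(\alpha)=\mu_i\,\E\,\omega_{K_i}(\alpha).
\]
For $k\ge1$, the derivative $\omega_k'(\alpha)=1-(k+1)\rho^k+k\rho^{k+1}$ decreases strictly from $1$ to $0$. Hence $w_i$ is strictly concave and increases from $0$ to $\bar v_i$. The effective frequency $f_i$ is defined by $v/f_i(v)=w_i^{-1}(v)$. This is the bulk-queue model of \cite{CC}, and constant capacities $K_i=K$ give the frequencies of \cite[Section 5.1]{ODL}. By \cite[Theorem 3.1 and problem (15)]{ODL}, the least total travel time per unit of time over all strategy flows is
\begin{equation}\label{eq:OSC}
OSC=\min_{v,\;\alpha\ge0}\Big\{\alpha+\sum_{i=1}^nt_iv_i\;:\;\sum_{i=1}^nv_i=x,\quad0\le v_i\le w_i(\alpha)\Big\}.
\end{equation}

We now turn to the queue itself, which is empty at time $0$. A \textit{policy} chooses how many of the waiting passengers board each bus, up to its number of free places. Let $N(t)$ be the number of passengers waiting at time $t$, and $V_i(t)$ the number who have boarded line $i$. The social cost of the policy is
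\begin{equation}\label{eq:J}
J=\limsup_{H\to\infty}\frac1H\,\E\Big[\int_0^HN(t)\,dt+\sum_{i=1}^nt_iV_i(H)\Big].
\end{equation}
If $Y(t)$ counts the passengers who are waiting or riding, then also
\begin{equation}\label{eq:JY}
J=\limsup_{H\to\infty}\frac1H\int_0^H\E Y(t)\,dt,
\end{equation}
since the two expected totals differ by at most $\sum_it_i^2\bar v_i$. Both $J$ and $OSC$ are numbers of passengers, so they do not depend on the unit of time.

\begin{definition}
A policy is
\begin{itemize}
\item \emph{static} if each bus offers a number of its free places drawn independently from a fixed distribution, which depends only on its line and its number of free places, and the waiting passengers fill as many offered places as they can;
\item \emph{adaptive} if each decision depends only on the history so far, including the present bus, and on independent randomisation;
\item \emph{clairvoyant} if the decisions may depend on the whole realisation.
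\end{itemize}
We denote by $ASC$ and $CSC$ the infimum of $J$ over adaptive and clairvoyant policies, respectively.
\end{definition}

\section{Characterisation of the optimal costs}\label{sec:char}

Effective frequencies only approximate the queue when passengers follow different strategies. Nevertheless, the value \eqref{eq:OSC} has an exact meaning. This rests on the geometric law of the bulk-service queue, as used in \cite{CC}.

\begin{proposition}\label{prop:static}
The least cost of a static policy is $OSC$. In particular, $CSC\le ASC\le OSC$.
\end{proposition}
\begin{proof}
Let $K_i'\le K_i$ be the number of places offered by a bus of line $i$, and let $\tilde w_i=\mu_i\E\,\omega_{K_i'}\le w_i$, with $\omega_0=0$. If $X_t$ is the number of passengers minus the number of offered places up to time $t$, then $N(t)=\sup_{s\le t}(X_t-X_s)$. By time reversal, $N(t)$ has the law of $\sup_{s\le t}X_s$.

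By Proposition \ref{prop:U}, $J=\infty$ unless $\sum_i\tilde w_i(\alpha)=x$ for some $\alpha$. In that case $\PP(N(t)\ge j)$ increases to $\rho^j$. Thus $\E N(t)\to\alpha$, and the boarding rate $\mu_i\E\min\{K_i',N(t)\}$ tends to $v_i=\tilde w_i(\alpha)$. So $J=\alpha+\sum_it_iv_i$, with $(v,\alpha)$ feasible in \eqref{eq:OSC}. Conversely, any feasible pair is obtained by opening each bus of line $i$ with probability $v_i/w_i(\alpha)$ and keeping it closed otherwise.
\end{proof}

The clairvoyant optimum also has a closed form. As with earliest-arrival flows (\cite{Gale}), a single policy is optimal at all times simultaneously.

\begin{theorem}\label{thm:CSC}
The clairvoyant optimal cost is
\[
CSC=\E\,\sup_{s\ge0}\Big\{A(s)-\sum_{i=1}^nB_i\big((s-t_i)_+\big)\Big\}.
\]
\end{theorem}
\begin{proof}
Fix a realisation. A place on line $i$ has a departure time and, $t_i$ later, a delivery time. Call a finite set of places \textit{fillable} if its places can be assigned to distinct passengers, each arriving no later than the departure of the assigned place. These are the independent sets of a transversal matroid (\cite{EF}). Hence all maximal fillable subsets of a finite set have the same size. Let $R(H)$ be this size for the set of places delivered by time $H$. Every policy has $Y(H)\ge A(H)-R(H)$.

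Go through the places in order of delivery time, keeping a place whenever the kept set remains fillable. For every $t$, at most $A(t)$ kept places depart by time $t$, so a policy can fill exactly the kept places. Those delivered by time $H$ form a maximal fillable subset of the places delivered by time $H$. This policy therefore has $Y(H)=A(H)-R(H)$ for all $H$.

By the deficiency form of Hall's theorem, $A(H)-R(H)$ is the largest excess of a set of passengers, all arrived by time $H$, over the places that they can use and that are delivered by time $H$. These places depend only on the earliest passenger of the set. Thus, almost surely, $A(H)-R(H)$ is the maximum over $0\le s\le H$ of
\[
\#\{\text{passengers in }[H-s,H]\}-\sum_i\#\{\text{places of line $i$ leaving in }[H-s,H-t_i]\}.
\]
Reverse $A$ from time $H$ and each $B_i$ from time $H-t_i$. The maximum then has the law of the supremum in the statement, restricted to $s\le H$. Monotone convergence and \eqref{eq:JY} complete the proof.
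\end{proof}

To compare the three costs, we replace the $n$ lines by a single \textit{pooled line} with no in-vehicle time, together with a walk of duration $1$. A bus of line $i$ is kept in the pooled line with probability $(1-t_i)_+$. Buses with $k$ places then arrive at rate
\begin{equation}\label{eq:pool}
\nu_k=\sum_{i=1}^n(1-t_i)_+\,\mu_i\,\PP(K_i=k),\qquad k=1,\dots,M.
\end{equation}
For any $x>0$ and $\nu\in[0,\infty)^M$, we define
\[
w_\nu=\sum_k\nu_k\omega_k,\qquad G(x,\nu)=\min_{\alpha\ge0}\{\alpha+x-w_\nu(\alpha)\}.
\]
Unlike the costs, the pooled line depends on the unit of time.

\begin{lemma}\label{lem:pool}
With $\nu$ given by \eqref{eq:pool}, we have $OSC\ge G(x,\nu)$. Equality holds for a suitable unit of time.
\end{lemma}
\begin{proof}
Let $F(z)$ be the value of \eqref{eq:OSC} for demand $z$, with $F(z)=\infty$ if the problem is infeasible. For $\lambda>0$, minimising over $v$ gives
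\[
\inf_z\{F(z)+\lambda(x-z)\}=\min_{\alpha\ge0}\Big\{\alpha+\lambda x-\sum_i(\lambda-t_i)_+w_i(\alpha)\Big\}.
\]
The right side is $G(x,\nu)$ when $\lambda$ is the unit of time. The left side is at most $F(x)$, with equality if $\lambda$ is a subgradient of $F$ at $x$. A subgradient exists because $F$ is convex and finite near $x$. It is positive because $F(0)=0<F(x)$.
\end{proof}

This unit is the multiplier that separates the used lines from the unused ones in \cite[Theorem 3.3]{ODL}.

On the pooled line, the natural adaptive rule is a threshold as in \cite{Naor}: a passenger who finds $b$ others waiting walks. To compute its cost, we work with sequences $f(j)$, $j\ge0$, extended by zero to $j<0$. We write $\Delta f(j)=f(j)-f(j-1)$ and
\[
\cL f(j)=xf(j)-\sum_k\nu_k\sum_{l=1}^kf(j-l).
\]
The operator $\cL$ is triangular and invertible, and it commutes with shifts to the right. Moreover,
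\begin{equation}\label{eq:diff}
\Delta\cL f(j)=x\,\Delta f(j)-\sum_k\nu_k\big[f(j-1)-f(j-1-k)\big].
\end{equation}
Let $W$ solve $\cL W(j)=1$ for $j\ge0$. This is a discrete scale function (see \cite{Kyp} for the continuous theory), and by \eqref{eq:diff} it is positive and nondecreasing. For every sequence $h$,
\begin{equation}\label{eq:inv}
\cL^{-1}h(j)=\sum_{l=0}^j\Delta h(l)\,W(j-l).
\end{equation}
In particular, $\overline W(j)=\sum_{l<j}W(l)$ satisfies $\cL\overline W(j)=j$.

Under threshold $b$, the stationary law of the queue is $\PP(N\ge j)=W(b-j)/W(b)$. Indeed, balance across the cut between $j$ and $j+1$ requires $x\PP(N=j)=\sum_k\nu_k\PP(j<N\le j+k)$ for $j<b$, which is \eqref{eq:diff} for $W$ at $b-j$. The mean queue is $\overline W(b)/W(b)$, and passengers walk at rate $xW(0)/W(b)=1/W(b)$. The cost of threshold $b$ and the best such cost are therefore
\begin{equation}\label{eq:Db}
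D_b(x,\nu)=\frac{1+\overline W(b)}{W(b)},\qquad\gamma(x,\nu)=\inf_{b\ge0}D_b(x,\nu).
\end{equation}

\begin{proposition}\label{prop:ASC}
With $\nu$ given by \eqref{eq:pool}, we have $ASC\ge\gamma(x,\nu)$.
\end{proposition}
\begin{proof}
Proposition \ref{prop:u} provides a sequence $\hat u$ with values in $[0,1]$ such that $j+\cL\hat u(j)\ge\gamma$ for all $j\ge0$. Let $\Psi(j)=\sum_{l<j}\hat u(l)\le j$. For an adaptive policy with $J<\infty$, consider
\[
\Xi(t)=\Psi(N(t))+\int_0^tN(s)\,ds+\sum_it_iV_i(t).
\]
A passenger who finds $j$ others waiting increases $\Xi$ by $\hat u(j)$. Suppose that a bus of line $i$ with $k$ places finds $j$ passengers and takes $k'\le k$ of them. It changes $\Xi$ by
\[
\sum_{l=1}^{k'}\big(t_i-\hat u(j-l)\big)\ge-(1-t_i)_+\sum_{l=1}^k\hat u(j-l),
\]
because $z-t_i\le(1-t_i)_+z$ for $z\in[0,1]$. Since the policy is adaptive, the compensation formula for Poisson processes applies and gives
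\[
\E\,\Xi(H)\ge\E\int_0^H\big[N(t)+\cL\hat u(N(t))\big]\,dt\ge\gamma H.
\]
As $J<\infty$, the mean $\E N(H)$ is bounded along some sequence $H\to\infty$, and so is $\E\Psi(N(H))$. Dividing by $H$ along this sequence gives $J\ge\gamma$.
\end{proof}

\section{Value of information and price of anarchy}\label{sec:value}

We begin with the adaptive optimum. In view of Lemma \ref{lem:pool} and Proposition \ref{prop:ASC}, it remains to compare $G$ with $\gamma$. For buses with one place, this is an explicit computation, which is carried out in Appendix \ref{app:Gamma}. For larger buses, we keep $G$ fixed and look for the mixture of bus sizes that makes $\gamma$ smallest. The optimality conditions will exclude every size except $1$.

\begin{theorem}\label{thm:main}
For all $x>0$ and $\nu\in[0,\infty)^M$, we have $G(x,\nu)\le\Gamma\,\gamma(x,\nu)$. Consequently, every instance of the common-lines problem of Section \ref{sec:model} satisfies
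\[
OSC\le\Gamma\cdot ASC.
\]
\end{theorem}
\begin{proof}
We may assume that $g=G(x,\nu)>0$. For $\nu'\in[0,\infty)^M$, define
\[
\chi(\nu')=g+\max_{\alpha\ge0}\{w_{\nu'}(\alpha)-\alpha\}\ge g.
\]
Then $G(\chi(\nu'),\nu')=g$ for all $\nu'$, and $\chi(\nu)=x$. The maximiser $\alpha$ is unique and is at most $\sum_kk\nu'_k$. By the envelope theorem, $\chi$ is continuous and $\partial\chi/\partial\nu'_k=\omega_k(\alpha)$, where derivatives on the boundary are one-sided.

Fix $\varepsilon>0$. By Proposition \ref{prop:u}, the function
\[
\Theta(\nu')=\gamma(\chi(\nu'),\nu')+\varepsilon\sum_kk^2\nu'_k
\]
is continuous. It tends to infinity with $\nu'$, so it has a minimiser $\nu^*$. Let $b$ be an optimal threshold at $(\chi(\nu^*),\nu^*)$. Since $\gamma\le D_b$, with equality at this point, $\nu^*$ remains a minimiser when $\gamma$ is replaced by $D_b$ in $\Theta$.

Let $W$, $y$ and $\sigma\in[0,1]$ be as in Proposition \ref{prop:y} at this point, and let $\rho$ correspond to the maximiser in $\chi(\nu^*)$. By that proposition, the partial derivatives of the modified function at $\nu^*$ are
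\[
\delta_k=\frac1{W(b)}\sum_{l=1}^k\big[\rho^l\,y(b)-y(b-l)\big]+\varepsilon k^2.
\]
Optimality requires $\delta_k\ge0$, with equality if $\nu_k^*>0$. The condition $\delta_1\ge0$ says that $(\sigma-\rho)\,y(b)\le\varepsilon W(b)$. Since $y(b-l)\le\sigma^ly(b)$, it follows that
\[
y(b-l)-\rho^ly(b)\le(\sigma^l-\rho^l)\,y(b)\le l\,(\sigma-\rho)_+\,y(b)\le l\,\varepsilon W(b).
\]
Hence $\delta_k\ge\varepsilon\big(k^2-k(k+1)/2\big)>0$ for $k\ge2$, and so $\nu^*_k=0$ for all $k\ge2$.

Proposition \ref{prop:unit} now applies to $\nu^*$, and it gives
\[
\gamma(x,\nu)+\varepsilon\sum_kk^2\nu_k=\Theta(\nu)\ge\Theta(\nu^*)\ge\gamma(\chi(\nu^*),\nu^*)\ge g/\Gamma.
\]
Letting $\varepsilon\to0$ proves the first claim. For the second, choose the unit of time as in Lemma \ref{lem:pool}. Then $OSC=G(x,\nu)\le\Gamma\gamma(x,\nu)\le\Gamma\cdot ASC$.
\end{proof}

The same pooled line also controls the clairvoyant optimum.

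\begin{theorem}\label{thm:two}
Every instance satisfies $OSC\le2\cdot CSC$.
\end{theorem}
\begin{proof}
Choose the unit of time as in Lemma \ref{lem:pool}. For $0\le s\le1$ we have $(s-t_i)_+\le(1-t_i)_+s$. Theorem \ref{thm:CSC} then gives $CSC\ge U(1)$, where
\[
U(t)=\E\sup_{s\le t}\Big\{A(s)-\sum_iB_i\big((1-t_i)_+s\big)\Big\}.
\]
The sum is a compound Poisson process with jump rates \eqref{eq:pool}. Let $\alpha>0$ solve $x-w_\nu(\alpha)=\alpha$, and let $e_1$ be exponential with mean $1$. By Proposition \ref{prop:U}, $U$ is concave and $\E U(e_1)=\alpha$. Jensen's inequality gives $U(1)\ge\alpha$, while $OSC=G(x,\nu)\le\alpha+x-w_\nu(\alpha)=2\alpha$.
\end{proof}

By \eqref{eq:OSC} and \eqref{eq:JY}, adding a constant $\tau$ to every $t_i$ adds $x\tau$ to all three costs. Both theorems therefore remain true after the unavoidable cost $x\min_it_i$ is subtracted from each of them.

Let $WSC$ be the cost of the Wardrop equilibrium in the effective-frequency model, and let $PoA=WSC/OSC$ as in \cite{ODL}. The theorems show that this ratio changes by a bounded factor when the benchmark is strengthened.

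\begin{corollary}
Every instance satisfies
\[
PoA\le\frac{WSC}{ASC}\le\Gamma\cdot PoA,\qquad PoA\le\frac{WSC}{CSC}\le2\cdot PoA.
\]
\end{corollary}

We close the section with the consequence for speed scaling. Consider an $M/M/1$ queue with arrival rate $x$, which incurs cost at rate $j+C(\xi)$ when it holds $j$ jobs and serves at rate $\xi$. Assume that $C:[0,\infty)\to[0,\infty)$ is convex and not identically zero, with $C(0)=0$.

\begin{corollary}
The infimum of the average cost over constant service rates, switched off when the queue is empty, is at most $\Gamma$ times the average cost of any rule that chooses the rate as a function of $j$.
\end{corollary}
\begin{proof}
This infimum is $F(x)$, where $F(z)=\inf_{0<\rho<1}\{\rho/(1-\rho)+\rho\,C(z/\rho)\}$. The function $F$ is convex, with $F(0)=0<F(x)$. Take a subgradient $\lambda>0$ at $x$, and set $\nu_1=\sup_{\xi\ge0}\{\lambda\xi-C(\xi)\}$. Minimising $F(z)+\lambda(x-z)$ as in Lemma \ref{lem:pool} shows that $\nu_1$ is finite and $F(x)=G(\lambda x,\nu_1)$.

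Take $\hat u$ and $\Psi$ for the data $(\lambda x,\nu_1)$. In state $j$, the drift of $\lambda\Psi(N)$ plus the accumulated cost is
\[
j+C(\xi)+\lambda x\,\hat u(j)-\lambda\xi\,\hat u(j-1)\ge j+\lambda x\,\hat u(j)-\nu_1\hat u(j-1)\ge\gamma(\lambda x,\nu_1).
\]
As in Proposition \ref{prop:ASC}, the average cost is at least $\gamma(\lambda x,\nu_1)$, which is at least $F(x)/\Gamma$.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the setting of \cite[Section 5.1]{ODL}: two lines whose buses all have $K$ places. We take $t_1=0$, $t_2=1$ and $x<K\mu_2$. The pooled line is then line $1$. With $U(t)=\E\sup_{s\le t}\{A(s)-B_1(s)\}$, we have
\begin{equation}\label{eq:sandwich}
\gamma\le ASC\le\gamma+w_2^{-1}(x),\qquad U(1)\le CSC\le U(1)+w_2^{-1}(x).
\end{equation}
The lower bounds follow from Proposition \ref{prop:ASC} and Theorem \ref{thm:CSC}. For the first upper bound, run the best threshold on line $1$, and let those who would have walked form a second queue for line $2$. This queue is no longer than it would be if it received all passengers, so its mean is at most $w_2^{-1}(x)$ by Proposition \ref{prop:U}. For the second upper bound, the supremum in Theorem \ref{thm:CSC} is at most
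\[
\sup_{s\le1}\{A(s)-B_1(s)\}+\sup_{s\ge0}\{A(1+s)-A(1)-B_2(s)\},
\]
and the last term has mean $w_2^{-1}(x)$.

\subsection{Example from heavy traffic}

The worst case occurs when the fast line is very frequent and the demand slightly exceeds its capacity.

\begin{theorem}\label{thm:sharp}
Fix $K\ge1$. Over instances with two lines of capacity $K$,
\[
\sup\frac{OSC}{ASC}=\Gamma,\qquad\sup\frac{OSC}{CSC}\ge\sqrt\pi .
\]
\end{theorem}
\begin{proof}
Fix $m\ge0$ and let $a\to\infty$, with
\[
\mu_1=\frac{2a^2}{K(K+1)},\qquad x=K\mu_1+ma,
\]
and with $\mu_2$ so large that $w_2(1)\ge x$. Bernoulli's inequality gives $1-\rho^l\ge l/(\alpha+l)$, so
\[
x-w_1(\alpha)=ma+\mu_1\sum_{l=1}^K(1-\rho^l)\ge ma+\frac{a^2}{\alpha+K}.
\]
By Lemma \ref{lem:pool}, $OSC\ge(2+m)a-K$.

Suppose first that $m>0$. The equation $\cL W=1$ gives $W\le1/(ma)$ by induction, and
\[
\sum_{j\ge0}\Delta W(j)z^j=\Big(x-\mu_1\sum_{l=1}^Kz^l\Big)^{-1},\qquad0<z<1.
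\]
Thus $a\sum_j\Delta W(j)e^{-\theta j/a}\to1/(m+\theta)$ for every $\theta>0$. By the continuity theorem for Laplace transforms, $aW(\lfloor a\xi\rfloor)\to(1-e^{-m\xi})/m$ for every $\xi>0$. For $b=\lfloor\beta a\rfloor$ with $\beta>0$, bounded convergence in \eqref{eq:Db} yields
\[
\frac{D_b}{a}\to d(m,\beta):=\frac{m+\beta}{1-e^{-m\beta}}-\frac1m .
\]
By \eqref{eq:sandwich}, $\liminf OSC/ASC\ge(2+m)/d(m,\beta)$. The supremum of this ratio is $\Gamma$ by Lemma \ref{lem:Gamma}, and Theorem \ref{thm:main} gives the opposite inequality.

Now take $m=0$. The process $(A-B_1)/a$ is centred, has variance $2$ per unit of time, and has jumps of size at most $K/a$. It therefore converges in law to $\sqrt2$ times a standard Brownian motion. Its supremum over $[0,1]$ is bounded in $L^2$ by Doob's inequality, so $U(1)/a\to\sqrt2\cdot\sqrt{2/\pi}=2/\sqrt\pi$. By \eqref{eq:sandwich}, $\liminf OSC/CSC\ge\sqrt\pi$.
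\end{proof}

\subsection{Example from the threshold formula}

Most of the gap is already present at moderate frequencies. Take $K=1$ and $\mu_1=36$, and let $\mu_2\to\infty$, so that $ASC\to\gamma$. Formula \eqref{eq:Db} becomes
\[
D_b=\frac{x}{36-x}-\frac{b+x-35}{(36/x)^{b+1}-1}\quad(x\ne36),\qquad D_b=\frac b2+\frac{36}{b+1}\quad(x=36).
\]
For $x\ge30$ the optimum in \eqref{eq:OSC} has $\alpha=5$ and $v_1=30$, so $OSC=x-25$. The equilibrium formulas in \cite[Section 5.1]{ODL} give $WSC=x/(36-x)$ for $x\le35$ and $WSC=x$ for $x\ge35$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\hline
$x$ & $WSC$ & $OSC$ & $ASC$ & best $b$ & $PoA$ & $OSC/ASC$\\
\hline
30 & 5 & 5 & 4.22 & 10 & 1.00 & 1.18\\
35 & 35 & 10 & 7.28 & 8 & 3.50 & 1.37\\
36 & 36 & 11 & 8.00 & 7 or 8 & 3.27 & 1.38\\
38 & 38 & 13 & 9.48 & 7 & 2.92 & 1.37\\
\hline
\end{tabular}
\caption{Equilibrium, static and adaptive costs in the limit $\mu_2\to\infty$.}
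\label{tab:ex}
\end{table}

Table \ref{tab:ex} shows the results. At $x=30$ the price of anarchy is $1$, and yet watching the queue saves more than $15\%$ of the cost.

\section{Conclusions}

The social optimum of the common-lines problem is the exact cost of the best static boarding rule in the underlying queue. It is within the sharp factor $\Gamma\approx1.4191$ of optimal real-time control, and within a factor $2$ of clairvoyant control. Neither factor depends on the number of lines, the capacities or the load. The convex problem \eqref{eq:OSC} thus also provides a lower bound for every boarding policy at the stop.

We have not determined the best clairvoyant constant, which lies between $\sqrt\pi\approx1.772$ and $2$. The proofs also rely on Poisson arrivals and a single destination. Regular headways, several destinations and transfers remain to be studied.

\appendix

\section{Properties of $U$}

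Let $X_t=A(t)-B(t)$, where $B$ is an independent compound Poisson process with jumps of size $k$ at rate $\nu_k$. Set $S_t=\sup_{s\le t}X_s$ and $U(t)=\E S_t$. Let $e_q$ be an independent exponential time of rate $q$, with $e_0=\infty$. The following facts are standard in fluctuation theory, and we prove them for completeness.

\begin{proposition}\label{prop:U}
The function $U$ is concave. If $q\ge0$ and $\alpha>0$ satisfy $x-w_\nu(\alpha)=q\alpha$, then $\PP(S_{e_q}\ge j)=\rho^j$ for all $j\ge0$, and so $\E U(e_q)=\alpha$. If $w_\nu(\alpha)=x$ has no solution, then $U(\infty)=\infty$.
\end{proposition}
\begin{proof}
We have $S_{t+h}-S_t=(S'_h-(S_t-X_t))_+$, where $S'_h$ is a copy of $S_h$ independent of the past. By time reversal, $S_t-X_t$ has the law of $-\inf_{s\le t}X_s$, which increases with $t$. Hence $U(t+h)-U(t)$ is nonincreasing in $t$. This increment lies in $[0,xh]$, so $U$ is continuous, and therefore concave.

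Next, $\log\E\rho^{-X_t}=t(x-w_\nu(\alpha))/\alpha=qt$, so $e^{-qt}\rho^{-X_t}$ is a martingale. As $X$ rises by unit steps, the martingale is bounded up to the hitting time $\tau_j$ of level $j$. It tends to $0$ on $\{\tau_j=\infty\}$. For $q=0$, this holds because $x=w_\nu(\alpha)<\sum_kk\nu_k$ forces $X_t\to-\infty$. Optional stopping gives
\[
\PP(S_{e_q}\ge j)=\E[e^{-q\tau_j};\tau_j<\infty]=\rho^j.
\]

Finally, for each $q>0$ the equation has a root $\alpha_q$, and $\alpha_q\le U(\infty)$. If $w_\nu<x$ everywhere, then $\alpha_q\to\infty$ as $q\to0$.
\end{proof}

\section{Properties of $W$}

Scale functions are known to be log-concave. We need a version of this property that also covers other right-hand sides.

\begin{lemma}\label{lem:lc}
Let $\cL f=h$, where $h(0)>0$ and $h$ is nondecreasing on $\{0,\dots,b\}$. Then $f$ is positive and nondecreasing on this set. If, in addition, $\Delta h(j)/f(j-1)$ is nonincreasing for $1\le j\le b$, then $f(j-l)/f(j)$ is nondecreasing in $j\in\{0,\dots,b\}$ for every $l\ge1$.
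\end{lemma}
\begin{proof}
The first claim follows from $f(0)=h(0)/x$ and \eqref{eq:diff} by induction. With $r_j=f(j)/f(j-1)$, equation \eqref{eq:diff} reads
\[
x(r_j-1)=\frac{\Delta h(j)}{f(j-1)}+\sum_k\nu_k\Big(1-\frac{f(j-1-k)}{f(j-1)}\Big).
\]
Suppose that $r_1\ge\dots\ge r_j$. Then $f(j-l)/f(j)\ge f(j-1-l)/f(j-1)$ for all $l\ge1$. Indeed, the right side is zero for $l\ge j$, and otherwise the inequality says that $r_{j-l}\ge r_j$. If $j<b$, the displayed equation now gives $r_{j+1}\le r_j$. The result follows by induction.
\end{proof}

The lemma applies to $W$ for every $b$. In particular, the numbers $\theta_j=\Delta W(j)/W(j-1)$, $j\ge1$, are nonnegative and nonincreasing. We define $u=\gamma W-\overline W$. By \eqref{eq:Db}, $u\le1$, and
\begin{equation}\label{eq:u}
\cL u(j)=\gamma-j\quad(j\ge0),\qquad\Delta u(j)=(\gamma\theta_j-1)\,W(j-1)\quad(j\ge1).
\end{equation}

\begin{proposition}\label{prop:u}
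The infimum in \eqref{eq:Db} is attained, and $\gamma$ is continuous on $(0,\infty)\times[0,\infty)^M$. If $b$ is an optimal threshold, then $0<u(0)\le\dots\le u(b)=1$. Moreover, $\hat u(j)=u(\min\{j,b\})$ satisfies $j+\cL\hat u(j)\ge\gamma$ for all $j\ge0$.
\end{proposition}
\begin{proof}
If $u$ were nondecreasing it would be bounded, contradicting $\cL u(j)\to-\infty$. Hence $\gamma\theta_{j_0}<1$ for some $j_0\ge1$. Take $\gamma'>\gamma$ with $\gamma'\theta_{j_0}\le1$. For $j\ge j_0$ we have $W(j-1)\ge\gamma'\Delta W(j)$, and so
\[
D_j=\frac{1+\overline W(j-1)+W(j-1)}{W(j-1)+\Delta W(j)}\ge\min\{D_{j-1},\gamma'\}.
\]
Therefore $\gamma=\min_{b<j_0}D_b$. Being an infimum of continuous functions, $\gamma$ is upper semicontinuous. The inequality $\gamma\theta_{j_0}<1$ thus persists for nearby data. There $\gamma$ is the minimum of the same finite family, so it is continuous.

If $b$ is optimal, then $u(b)=1$ and $u(0)=\gamma/x>0$. For $b\ge1$ we have $\Delta u(b)\ge0$, and \eqref{eq:u} gives $\Delta u(j)\ge0$ for $1\le j\le b$.

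Let $\phi(j)=j+\cL\hat u(j)$. Then $\phi(j)=\gamma$ for $j\le b$, and $\phi(b+1)=\gamma+x(1-u(b+1))\ge\gamma$. For $j\ge b+1$, equation \eqref{eq:diff} gives
\[
\Delta\phi(j)=1-\sum_k\nu_k\big[1-\hat u(j-1-k)\big].
\]
This is nondecreasing in $j$ and nonnegative at $j=b+1$. Hence $\phi\ge\gamma$.
\end{proof}

The next result says that the values of the successive places of a bus decay at least geometrically, at the rate $\sigma$ set by the first place.

\begin{proposition}\label{prop:y}
Let $b$ be an optimal threshold, $y=\cL^{-1}u$ and $\sigma=y(b-1)/y(b)$. Then $y(b)>0$, $\sigma\in[0,1]$, and $y(b-l)\le\sigma^ly(b)$ for all $l\ge1$. Moreover,
\[
\frac{\partial D_b}{\partial x}=\frac{y(b)}{W(b)},\qquad\frac{\partial D_b}{\partial\nu_k}=-\frac1{W(b)}\sum_{l=1}^ky(b-l).
\]
\end{proposition}
\begin{proof}
By Proposition \ref{prop:u} and Lemma \ref{lem:lc}, $y$ is positive and nondecreasing on $\{0,\dots,b\}$. By \eqref{eq:inv},
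\[
\frac{y(j)}{W(j)}=\sum_{l=0}^b\Delta u(l)\,\frac{W(j-l)}{W(j)},\qquad0\le j\le b,
\]
which is nondecreasing in $j$. Hence, for $1\le j\le b$,
\[
\frac{\Delta u(j)}{y(j-1)}=(\gamma\theta_j-1)\,\frac{W(j-1)}{y(j-1)}
\]
is a product of two nonnegative nonincreasing factors. Lemma \ref{lem:lc} gives $y(j-1)\le\sigma y(j)$ for all $j\le b$, and so $y(b-l)\le\sigma^ly(b)$.

Now keep $b$ fixed and vary the data. The sequence $u_b=D_bW-\overline W$ depends smoothly on them and equals $u$ at the given point. It always satisfies $u_b(b)=1$ and $\cL u_b(j)=D_b-j$. Differentiating the last identity gives
\[
\cL\dot u_b(j)+\dot x\,u(j)-\sum_k\dot\nu_k\sum_{l=1}^ku(j-l)=\dot D_b.
\]
Apply $\cL^{-1}$ and evaluate at $j=b$. Since $\dot u_b(b)=0$, we obtain
\[
\dot D_b\,W(b)=\dot x\,y(b)-\sum_k\dot\nu_k\sum_{l=1}^ky(b-l).\qedhere
\]
\end{proof}

\section{Properties of $\Gamma$}\label{app:Gamma}

Throughout this appendix, $c=1/\Gamma$. For $s>0$, let $Z_s$ have density proportional to $e^{sz}$ on $[0,1]$. Its density at $1$ and its mean are
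\[
\kappa(s)=\frac{s}{1-e^{-s}},\qquad\Lambda(s)=\frac{\kappa(s)-1}{s}.
\]
The function $\Lambda$ is increasing, since its derivative is the variance of $Z_s$. The function $d$ of Theorem \ref{thm:sharp} can be written as $d(m,\beta)=\beta\Lambda(m\beta)+\kappa(m\beta)/\beta$.

\begin{lemma}\label{lem:Gamma}
We have $\sqrt2\le\Gamma<\infty$ and $\Gamma=\sup_{m,\beta>0}(2+m)/d(m,\beta)$. Moreover, $\kappa(s)\,(c-\Lambda(s))\le c(1-c)$ for all $s>0$.
\end{lemma}
\begin{proof}
The fraction in \eqref{eq:Gamma} tends to $\sqrt2-1$ as $s\to0$ and to $0$ as $s\to\infty$. This proves the first claim. (Numerically, its maximum is near $s=0.347$.)

Fix $m$ and put $s=m\beta$. Then $m\,d(m,\beta)=(s+m^2)/(1-e^{-s})-1$, whose derivative in $s$ has the sign of $e^s-1-s-m^2$. The minimum is attained when $m^2=e^s-1-s$, and it equals $e^s-1$. At this point,
\[
\frac{2+m}{d(m,\beta)}=\frac{2m+m^2}{e^s-1}=1+\frac{2\sqrt{e^s-1-s}-s}{e^s-1}.
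\]
As $m$ ranges over $(0,\infty)$, so does $s$, which proves the second claim.

For the last claim, take any $s>0$, and set $\beta=c/\Lambda(s)$ and $m=s/\beta=(\kappa(s)-1)/c$. The inequality $c(2+m)\le d(m,\beta)$ reads $2c+\kappa-1\le c+\kappa\Lambda/c$, which is the claim after rearranging.
\end{proof}

Now let $r>0$, and let $N$ take the values $j=0,\dots,b$ with probabilities proportional to $r^j$. Write $p=\PP(N=b)$ and $L=\E N$. Since $L=r\sum_{j<b}(j+1)\PP(N=j)$, we have
\begin{equation}\label{eq:Lp}
(1-r)L=r\big(1-(b+1)p\big).
\end{equation}

\begin{lemma}\label{lem:geom}
For all $r>0$ and $b\ge0$, we have $p\,(cb-L)\le c(1-c)$.
\end{lemma}
\begin{proof}
The case $b=0$ is immediate, so let $b\ge1$.

Suppose that $r>1$, and put $s=(b+1)\log r$. The integer part of $(b+1)Z_s$ has the law of $N$, and its fractional part has the law of $Z_{s/(b+1)}$. Therefore
\[
p\le\frac{\kappa(s)}{b+1},\qquad L=(b+1)\Lambda(s)-\Lambda\Big(\frac s{b+1}\Big)\ge b\,\Lambda(s).
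\]
Thus $p(cb-L)\le\kappa(s)(c-\Lambda(s))_+$, and Lemma \ref{lem:Gamma} applies.

Suppose that $r\le1$. The function $z\mapsto p(zb-L)-z(1-z)$ is convex and nonpositive at $0$. It therefore suffices to prove the inequality with $c$ replaced by $c_0=1/\sqrt2\ge c$. Let $Q=(b+1)p\in(0,1]$. We claim that
\begin{equation}\label{eq:Llow}
L\ge Q\Big(\frac b2+\frac{(b-1)(1-Q)}3\Big).
\end{equation}
For $r=1$ this is an equality. For $r<1$, put $\eta=1/r-1$. Then \eqref{eq:Lp} gives $\eta L=1-Q$, while
\[
\frac1Q=\frac{(1+\eta)^{b+1}-1}{(b+1)\eta}\ge1+\frac b2\,\eta+\frac{b(b-1)}6\,\eta^2.
\]
Hence $L\ge Q\big(b/2+b(b-1)\eta/6\big)$. Since $L\le b/2$, we have $\eta\ge2(1-Q)/b$, and \eqref{eq:Llow} follows. Consequently,
\[
(b+1)\,p\,(c_0b-L)\le(b-1)\Big(c_0Q-\frac56Q^2+\frac13Q^3\Big)+Q\Big(c_0-\frac Q2\Big).
\]
The cubic has derivative $(Q-\frac56)^2+c_0-\frac{25}{36}>0$, so it is at most its value at $Q=1$, which is $c_0-\frac12=c_0(1-c_0)$. The last term is at most $c_0^2/2=\frac14\le2c_0(1-c_0)$. The right side is thus at most $(b+1)c_0(1-c_0)$.
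\end{proof}

\begin{proposition}\label{prop:unit}
If $\nu_k=0$ for all $k\ge2$, then $G(x,\nu)\le\Gamma\,\gamma(x,\nu)$.
\end{proposition}
\begin{proof}
If $\nu_1=0$, then $G=x$ and $D_b=x+b$. Otherwise, put $r=x/\nu_1$ and fix $b$. The stationary queue under threshold $b$ is the variable $N$ above, so $D_b=L+xp$. Take $\alpha=L/c$, for which $\rho=L/(c+L)$. By \eqref{eq:Lp} and Lemma \ref{lem:geom},
\[
cL-r(c-p)(c+L)=r\big[c(1-c)-p(cb-L)\big]\ge0.
\]
Multiplying by $\nu_1/(c(c+L))$ gives $x-\nu_1\rho\le xp/c$. Therefore
\[
G(x,\nu)\le\alpha+x-\nu_1\rho\le\frac{L+xp}{c}=\Gamma D_b.
\]
Taking the infimum over $b$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAS}
A.~AmaniHamedani, A.~Aouad, and A.~Saberi.
Adaptive approximation schemes for matching queues.
arXiv:2501.08775, 2025.

\bibitem{ANNS}
N.~Arnosti, R.~Niazadeh, P.~Nuti, and F.~Simon.
Dynamic matching with abandonment: Optimal guarantees via static priority policies.
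arXiv:2610.12991, 2026.

\bibitem{BE}
J.~Bergquist and A.~N. Elmachtoub.
Static pricing guarantees for queueing systems.
arXiv:2305.09168, 2023.

\bibitem{CR}
C.~Chriqui and P.~Robillard.
Common bus lines.
{\em Transportation Science}, 9:115--121, 1975.

\bibitem{CC}
R.~Cominetti and J.~Correa.
Common-lines and passenger assignment in congested transit networks.
{\em Transportation Science}, 35(3):250--267, 2001.

\bibitem{EH}
N.~M. Edelson and D.~K. Hildebrand.
Congestion tolls for Poisson queuing processes.
{\em Econometrica}, 43(1):81--92, 1975.

\bibitem{EF}
J.~Edmonds and D.~R. Fulkerson.
Transversals and matroid partition.
{\em Journal of Research of the National Bureau of Standards}, 69B:147--153, 1965.

\bibitem{Gale}
D.~Gale.
Transient flows in networks.
{\em Michigan Mathematical Journal}, 6(1):59--63, 1959.

\bibitem{GNP}
G.~Gentile, S.~Nguyen, and S.~Pallottino.
Route choice on transit networks with online information at stops.
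{\em Transportation Science}, 39(3):289--297, 2005.

\bibitem{KSSW}
K.~Kessel, A.~Saberi, A.~Shameli, and D.~Wajc.
The stationary prophet inequality problem.
arXiv:2107.10516, 2021.

\bibitem{Kyp}
A.~E. Kyprianou.
{\em Fluctuations of L\'evy Processes with Applications}.
Springer, second edition, 2014.

\bibitem{Naor}
P.~Naor.
The regulation of queue size by levying tolls.
{\em Econometrica}, 37(1):15--24, 1969.

\bibitem{ODL}
V.~M. Orlando, I.~L. Degano, and P.~A. Lotito.
An analysis of Wardrop equilibrium and social optimum in congested transit networks.
arXiv:2405.15631, 2024.

\bibitem{SSX}
J.~Spencer, M.~Sudan, and K.~Xu.
Queuing with future information.
{\em Annals of Applied Probability}, 24(5):2091--2142, 2014.

\bibitem{WAT}
A.~Wierman, L.~L.~H. Andrew, and A.~Tang.
Power-aware speed scaling in processor sharing systems: Optimality and robustness.
{\em Performance Evaluation}, 69(12):601--622, 2012.

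\end{thebibliography}

\end{document}
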